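\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mince}{\textsc{Mince}}

\title{The Price of Ill-Conditioning in Learning\\ Gaussian Graphical Models with Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does the condition number of a Gaussian Graphical Model affect the number of samples needed to learn its graph? Misra, Vuffray and Lokhov proved that $O(d\log p/\kappa^2)$ samples suffice at any condition number, where $p$ is the number of nodes, $d$ the maximum degree and $\kappa$ the minimum normalized edge strength. We show that the condition number does matter once a few nodes may exceed the degree bound. Suppose that at most $k$ nodes have degree above $k$ and that the condition number is at most $K$. For small $\kappa\le 1/k$ and $p\ge k^2/\kappa^4$, the optimal number of samples has a transition at $K=1/\kappa^2$, up to powers of $k$. It is of order $(\log p+\sqrt{\min\{k,K\}\log k})/\kappa^2$ below the transition and $(\log p+k)/\kappa^2$ above it. The main lower bound needs only two hubs, and holds even when the rest of the graph is known. The same construction gives graphs with bounded cliques that require $\Omega(1/\kappa^3)$ samples. A single estimator, which is not told $K$, attains both rates.
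\end{abstract}

\section{Introduction}

A Gaussian Graphical Model (GGM) on $p$ nodes is a distribution with density proportional to $\exp(-x^\top\Theta x/2)$, where the precision matrix $\Theta=\Sigma^{-1}$ is positive definite. We call $x^\top\Theta x$ the \emph{energy} of the model. Its graph $\G$ joins $i$ and $j$ when $\Theta_{ij}\neq0$, and $B_i$ denotes the neighborhood of $i$. The task is to recover $\G$ from $n$ independent samples, under the promise that
\begin{align}
\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\ge\kappa\quad\text{for every edge }(i,j). \label{eq:kappa}
\end{align}

Misra, Vuffray and Lokhov \cite{MVL} showed that their algorithm \textsc{Dice} does this with $O(d\log p/\kappa^2)$ samples on graphs of maximum degree $d$. Unlike earlier guarantees, theirs does not involve the condition number $\lambda_{\max}(\Theta)/\lambda_{\min}(\Theta)$. Kelner, Koehler, Meka and Moitra \cite{KKMM} reached the same bound with a faster search, and gave polynomial-time algorithms for attractive and walk-summable models. They also observed that the information-theoretic (IT) lower bound of Wang, Wainwright and Ramchandran \cite{WWR} does not contain the product $d/\kappa^2$. For $d\kappa\le1$ it is only of order $\log p/\kappa^2$.

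The one structural assumption left in \cite{MVL} is that \emph{every} node has small degree. Networks met in applications often have a few highly connected nodes \cite{Tan}, so we ask how far this assumption can be relaxed. Call a node a \emph{hub} if its degree exceeds $k$. Let $\M(p,k,\kappa,K)$ be the class of GGMs on $p$ nodes that have at most $k$ hubs, satisfy \eqref{eq:kappa}, and have condition number at most $K\in[2,\infty]$. Let $n^*(p,k,\kappa,K)$ be the least $n$ for which some estimator returns $\G$ with probability at least $3/4$ on every model of the class. Positive definiteness allows hubs of degree of order $k/\kappa^2$. For $K=\infty$ and $k\kappa\le1$, the results above therefore place $n^*$ between the orders $\log p/\kappa^2$ and $k\log p/\kappa^4$.

An edge with an endpoint of low degree can be found from that endpoint, an idea used for Ising models by Tandon and Ravikumar \cite{TR}. The difficulty lies in the edges between hubs. Deciding one amounts to estimating the noise level of a regression on many covariates, and two extremes of that problem are well understood. With $m$ covariates of known covariance, the sample size needed grows like $\sqrt m$ \cite{VV,ITV,Dicker}. With an arbitrary unknown covariance it grows like $m$, as shown by Eldan \cite{Eldan} and by Kong and Valiant \cite{KV}. To see why, consider the energy
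\begin{align}
|y|^2+\rho\,(H-\beta^\top y)^2=|y|^2+\rho\Big(H^2-2H\beta^\top y+\sum_{a,b=1}^m\beta_a\beta_b\,y_ay_b\Big). \label{eq:dense}
\end{align}
With fewer than $m$ samples, any change in the noise of $H$ can be absorbed into $\beta$. A diffuse prior on $\beta$ thus hides $\rho$. However, the last sum joins all the covariates into a clique, so this example says nothing about sparse graphs.

Can a sparse graph be as hard as a clique? Our main construction, the \emph{crossbar ensemble}, shows that it can when the model is ill-conditioned. It spreads the last sum of \eqref{eq:dense} over noisy copies of the covariates, each of degree at most six. The result is a graph with two hubs in which one edge costs $\Omega(k/\kappa^2)$ samples. We also show that nothing of the kind is possible at moderate condition number. For small $\kappa\le1/k$ and $p\ge k^2/\kappa^4$ we obtain, up to universal constants,
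\begin{align}
n^*(p,k,\kappa,K)\asymp
\begin{cases}
\dfrac{\log p+\sqrt{\min\{k,K\}\log k}}{\kappa^2} & \text{if } 2\le K\le \dfrac{1}{k^2\kappa^2},\\[3mm]
\dfrac{\log p+k}{\kappa^2} & \text{if } \dfrac{Ck^5}{\kappa^2}\le K\le\infty.
\end{cases} \label{eq:main}
\end{align}
Thus a product of the sparsity and $1/\kappa^2$, as in the bound of \cite{MVL}, is unavoidable in the presence of hubs, and ill-conditioning is its cause. To our knowledge, neither line of \eqref{eq:main} was known.

Section~\ref{sec:crossbar} builds the crossbar ensemble and states the lower bounds. Section~\ref{sec:mince} describes the matching estimator and states \eqref{eq:main} formally. The proofs are in Section~\ref{sec:proofs}, with technical lemmas proved in Appendix~\ref{sec:lemmas}. Section~\ref{sec:conclusions} lists what remains open.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $W^+$ for the pseudoinverse. For a random scalar or vector $V$ we write $\|V\|_\ell=(\Ex|V|^\ell)^{1/\ell}$.

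\section{The crossbar ensemble: Hiding an edge between two hubs}\label{sec:crossbar}

The ensemble is built in three steps: (i) two hubs are given many neighbors through edges that obey \eqref{eq:kappa}, (ii) half of these neighbors are given a large variance and many copies, and (iii) the regression \eqref{eq:dense} is planted by slightly changing the weights of existing edges. The variables are
\[
H_1,\ H_2,\qquad U_a\quad(a\in[m]),\qquad Y_{ab},\ Y'_{ab}\quad(a,b\in[m]).
\]
There are at most $3m^2$ of them. Any further nodes are isolated and have unit variance.

\subsection{Step 1: Attaching the hubs}\label{sec:step1}

Let $\Gamma$ be an $r$-regular graph on $m/2$ vertices whose adjacency eigenvalues are at least $-\lambda$, where $\lambda\ge1$. The main example is a union of cliques, with $\lambda=1$. Place two disjoint copies of $\Gamma$ on $[m]$, with joint adjacency matrix $A_\Gamma$. Let $\chi\in\{\pm1\}^m$ equal $1$ on the first copy and $-1$ on the second. Put
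\[
A=2I+A_\Gamma/\lambda,\qquad \alpha=2+r/\lambda,\qquad \theta=\sqrt{\alpha/m}.
\]
Then $I\preceq A\preceq\alpha I$, and $\one$ and $\chi$ are orthogonal eigenvectors of $A$ with eigenvalue $\alpha$. The first part of the energy is $Z^\top AZ$, where
\[
Z_a=U_a-Y_{aa}-\frac{\theta}{\alpha}(H_1+\chi_aH_2).
\]
It joins each hub to all $U_a$ and $Y_{aa}$ with weights $\pm\theta$. Its part involving only the hubs is $H_1^2+H_2^2$.

\subsection{Step 2: Building the crossbar}

For each $a$, the $2m$ variables $Y_{ab},Y'_{ab}$ with $b\in[m]$ form \emph{block} $a$. On each block place a $3$-regular graph whose second smallest Laplacian eigenvalue is at least a universal constant. Such expanders exist for every $m\ge2$ \cite{HLW}. Let $Y$ collect the variables of all blocks. For $\epsilon\in(0,1)$, put $y_a=\epsilon Y_{aa}$ and
\[
Q(Y)=\sum_{\text{expander edges }(u,v)}(Y_u-Y_v)^2+\sum_{a<b}\big(Y_{ab}-Y'_{ab}+Y_{ba}-Y'_{ba}\big)^2+|y|^2 .
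\]
Both sums are unchanged when a constant is added to a block. Only the weak term $|y|^2$ controls the level of a block, so the variables of block $a$ behave as noisy copies of $y_a/\epsilon$. The purpose of the second sum is to create a strong edge between $Y_{ab}$ and $Y_{ba}$ for every pair of blocks.

\subsection{Step 3: Planting the regression}

Let $H_\pm=(H_1\pm H_2)/\sqrt2$. For $\beta\in\R^m$ and $\rho\in[1,2]$, define $\Theta_{\beta,\rho}$ by the energy
\begin{align}
Z^\top AZ+Q(Y)+H_-^2+\rho\Big(H_+^2-2H_+\beta^\top y+\epsilon^2\sum_{a,b}\beta_a\beta_b\,Y_{ab}Y_{ba}\Big). \label{eq:energy}
\end{align}
The bracket is that of \eqref{eq:dense}, with each product $y_ay_b$ moved to its own edge of the crossbar. The hubs are adjacent exactly when $\rho\ne1$.

\subsection{Formal statement of the lower bounds}

\begin{theorem}[One edge between two hubs]\label{thm:crossbar}
Let $k\ge6$, $\kappa\le c$ and $p\ge k^2/\kappa^4$. There are graphs $\G_0$ and $\G_1$ on $p$ nodes that differ only in the edge $(1,2)$, in which all other nodes have degree at most $k$, and for which the following holds. If $n\le ck/\kappa^2$, then every estimator errs with probability at least $1/3$ on some model that has graph $\G_0$ or $\G_1$, satisfies \eqref{eq:kappa}, and has condition number at most $Ck^5/\kappa^2$.
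\end{theorem}

A different choice of $\Gamma$ shows that even the scaling $1/\kappa^2$ is lost when the degree bound is relaxed to a bound on cliques.

\begin{corollary}[Bounded cliques]\label{cor:cliques}
For $\kappa\le c$ there are two graphs on at most $\kappa^{-6}$ nodes that differ in one edge, contain no clique on eight nodes, and have the following property. If $n\le c/\kappa^3$, then every estimator errs with probability at least $1/3$ on some model that has one of these graphs and satisfies \eqref{eq:kappa}.
\end{corollary}

At moderate condition number, Step 1 alone gives a weaker bound.

\begin{theorem}[Lower bound at every condition number]\label{thm:root}
For $k\ge2$, $K\ge2$, $\kappa\le c$ and $p\ge k^2/\kappa^4$,
\[
n^*(p,k,\kappa,K)\ge c\,\frac{\log p+\sqrt{\min\{k,K\}\log k}}{\kappa^2}.
\]
\end{theorem}

\section{MINCE: Reconstructing graphs with hubs from an optimal number of samples}\label{sec:mince}

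The \emph{Minimum-variance Inverse Covariance Estimator} (\mince) finds the small neighborhoods, locates the hubs, and then decides the edges between hubs. The first two phases use half of the data and the third uses the other half. In describing and analyzing a phase, we let $n$ be the size of its half. The target error probability is $\delta\le1/4$, and $L=\log(p/\delta)$.

\subsection{Phase 1: Estimating small neighborhoods}

\textsc{Dice} normalizes a regression coefficient by estimates of both $\Theta_{ii}$ and $\Theta_{jj}$. The second is not available when $j$ is a hub. We instead adapt the debiasing method of \cite{ZZ,JM}, imposing its constraint on all sparse directions so that no eigenvalue bound is needed.

Fix a node $i$. Let $X_i\in\R^n$ hold its samples and let $X$ be the matrix of the other columns. Let $\hat b$ minimize $|X_i-Xb|$ over vectors $b$ with at most $3k$ nonzero entries, and let $\hat e=X_i-X\hat b$. Put $\eta=C_0\sqrt{kL/n}$ for a large universal constant $C_0$. For $j\ne i$ and $w\in\R^n$, define the convex function
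\[
F_j(w)=\max\Big\{|w|,\ \frac1\eta\sup_{u}\frac{|w^\top Xu-u_j|}{|Xu|}\Big\},
\]
where $u\neq0$ ranges over vectors with at most $6k$ nonzero entries. Let $w_j$ be its minimizer of least norm and $f_j=F_j(w_j)$. The estimated neighborhood is
\begin{align}
\hat B_i=\Big\{j\ne i:\ |\hat b_j+w_j^\top\hat e|>\frac\kappa4 f_j|\hat e|\Big\}. \label{eq:Bhat}
\end{align}
This set will be correct when $|B_i|\le3k$. We make no claim about it otherwise.

\subsection{Phase 2: Locating the hubs}

Let $\HH$ be the set of nodes that lie in more than $2k$ of the sets $\hat B_i$, and let $\UU$ be its complement. We keep $\hat B_i$ for $i\in\UU$ and discard the other estimates. Let $\G^+$ consist of the edges so obtained, together with all pairs inside $\HH$.

\subsection{Phase 3: Deciding the edges between hubs}

A hub may have more neighbors than there are samples, so we cannot regress it on its neighborhood. Consider instead all positive definite matrices supported on the diagonal and the edges of $\G^+$. They form an exponential family with an open parameter set. The corresponding entries $T$ of the empirical covariance are therefore a complete sufficient statistic \cite{LC}.

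For $g,h\in\HH$, let $\hat\Theta_{gh}$ be the function of $T$ that is unbiased for $\Theta_{gh}$ over this family. It is unique by completeness, and we will prove that it exists when the first two phases succeed. Such estimators have closed forms on decomposable graphs \cite{WEH}, but our analysis needs no formula. Distinct $g,h\in\HH$ are declared adjacent when
\begin{align}
\hat\Theta_{gh}^2>\frac{\kappa^2}{4}\,\hat\Theta_{gg}\hat\Theta_{hh}. \label{eq:hubtest}
\end{align}

\subsection{Sample complexity of \mince\ and main result}

\mince\ returns the edges $(i,j)$ with $i\in\UU$ and $j\in\hat B_i$, together with the pairs that pass \eqref{eq:hubtest}. It does not use $K$.

\begin{theorem}[Sample complexity of \mince]\label{thm:mince}
Let $2\le k\le p$, $\kappa\le1$ and $\ell=\log(2k^2/\delta)$. On every model in $\M(p,k,\kappa,K)$, \mince\ returns $\G$ with probability at least $1-\delta$ whenever
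\begin{align}
n\ge C\left(\frac{L}{\kappa^2}+\frac{kL}{\kappa}+\min\Big\{\frac{k}{\kappa^2},\ \frac{\sqrt{\min\{k,K\}\,\ell}}{\kappa^2}+Kk\ell(k+\ell)\Big\}\right). \label{eq:upper}
\end{align}
\end{theorem}

\begin{theorem}[Optimal sample complexity]\label{thm:main}
The relation \eqref{eq:main} holds for all $k\ge2$, $\kappa\le\min\{c,1/k\}$ and $p\ge k^2/\kappa^4$.
\end{theorem}

\section{Proof of main results}\label{sec:proofs}

We derive each result from one or two propositions, or directly, and prove the propositions afterwards. We use the following bound \cite[Proposition 10.4]{HMT}. If $W$ is an $N\times q$ matrix of independent standard Gaussians with $N\ge q+4$, then
\begin{align}
\prob\Big(\|W^+\|\ge t\,\frac{e\sqrt N}{N-q+1}\Big)\le t^{-(N-q)}\qquad(t\ge1). \label{eq:pinv}
\end{align}
In particular $(\Ex\|W^+\|^\ell)^{1/\ell}\le C/\sqrt N$ when $N\ge C(q+\ell)$.

\subsection{Proof of Theorem~\ref{thm:crossbar} and Corollary~\ref{cor:cliques}}

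Assume that the parameters of Step 1 satisfy
\begin{align}
1\le\lambda\le\frac1{12\kappa},\qquad C\le m\le\frac{\alpha}{144\kappa^2}. \label{eq:conditions}
\end{align}
For a large universal constant $C_1$, set
\[
s=C_1\alpha,\qquad\epsilon=s^{-3/2},\qquad\tau=\sqrt{s/m},\qquad\rho_0=1,\qquad\rho_1=1+5\kappa .
\]
We restrict $\beta$ to $[-\tau,\tau]^m$, so that $|\beta|^2\le s$.

\begin{proposition}[The models are admissible]\label{prop:admissible}
For $\rho\in\{\rho_0,\rho_1\}$, the matrix $\Theta_{\beta,\rho}$ is positive definite, satisfies \eqref{eq:kappa}, and has condition number at most $C\alpha^4m$. Its graph does not depend on $\beta$. The graphs for $\rho_0$ and $\rho_1$ differ only in the edge between $H_1$ and $H_2$, and all other nodes have degree at most $2r+6$.
\end{proposition}

\begin{proposition}[The edge is hidden]\label{prop:hidden}
There is a prior on $\beta\in[-\tau,\tau]^m$ such that, for $n\le m/2$, the marginal laws of $n$ samples under $\rho_0$ and under $\rho_1$ are within total variation distance $1/3$.
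\end{proposition}

Together they show that, for $n\le m/2$, every estimator errs with probability at least $\frac12(1-\frac13)=\frac13$ on some $\Theta_{\beta,\rho}$. It remains to choose $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:crossbar}]
Let $r=\lfloor(k-6)/2\rfloor$, and let $\Gamma$ consist of $\lfloor1/(288\kappa^2)\rfloor$ disjoint cliques on $r+1\ge k/7$ vertices. Take $\lambda=1$, so that $\alpha=r+2\le k$. For $\kappa\le c$, the conditions \eqref{eq:conditions} hold and $m\asymp k/\kappa^2$. Moreover $2r+6\le k$, $3m^2\le p$ and $\alpha^4m\le k^5/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cliques}]
For every $j>1$ not divisible by $3$, Alon \cite{Alon} constructed a triangle-free regular graph on $N=8^j$ vertices, with degree at least $cN^{2/3}$ and all adjacency eigenvalues at least $-CN^{1/3}$. Take it as $\Gamma$, with $\lambda=CN^{1/3}$ and $m=2N$. Then $\alpha\ge cN^{1/3}$, so \eqref{eq:conditions} holds for some $N\asymp\kappa^{-3}$ with $3m^2\le\kappa^{-6}$.

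By the table in Section~\ref{sec:admissible}, every node other than the hubs, the $U_a$ and the $Y_{aa}$ has degree at most six. It thus lies in no clique on eight nodes. A clique among the hubs, the $U_a$ and the $Y_{aa}$ involves at most two indices $a$, and so has at most six nodes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:admissible}}\label{sec:admissible}

For a symmetric $m\times m$ matrix $F$, the error made by moving products onto the crossbar is
\[
R_F(Y)=\epsilon^2\sum_{a,b}F_{ab}\,(Y_{ab}Y_{ba}-Y_{aa}Y_{bb}).
\]
We identify quadratic forms with their symmetric matrices.

\begin{lemma}[Accuracy of the crossbar]\label{lem:crossbar}
We have $Q(Y)\ge c\epsilon^2|Y|^2/m$, and $y\sim\N(0,I)$ when $Y$ has energy $Q$. Moreover $\|Q^{-1/2}R_FQ^{-1/2}\|_F\le C\epsilon\|F\|_F$ for every symmetric $F$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
Completing the square turns \eqref{eq:energy} into
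\begin{align}
E=Z^\top AZ+H_-^2+\rho(H_+-\beta^\top y)^2+Q_{\beta,\rho}(Y),\qquad Q_{\beta,\rho}=Q+\rho R_{\beta\beta^\top}. \label{eq:square}
\end{align}
Since $\epsilon\|\beta\beta^\top\|_F\le s^{-1/2}$ and $C_1$ is large, Lemma~\ref{lem:crossbar} gives
\begin{align}
\tfrac12Q\preceq Q_{\beta,\rho}\preceq\tfrac32Q. \label{eq:sandwich}
\end{align}
Let $x$ be the vector of all variables. Each of the four terms of $E$ is nonnegative and at most $C\alpha|x|^2$, because $\epsilon|\beta|\le1$ and $\theta\sqrt m/\alpha\le1$. In the other direction,
\[
|Y|^2\le Cms^3E,\qquad H_1^2+H_2^2\le CsE,\qquad |U|^2\le C\big(|Z|^2+|Y|^2+H_1^2+H_2^2\big).
\]
So the eigenvalues of $\Theta_{\beta,\rho}$, including those of the isolated nodes, lie in $[c/(ms^3),C\alpha]$. This bounds the condition number.

Expanding \eqref{eq:energy} shows that all diagonal entries are at most $6$, and that those of the hubs are at most $5/2$. The off-diagonal entries are as follows, where $a\ne b$.
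\begin{center}
\begin{tabular}{ll}
\toprule
Pair of nodes & Entry\\
\midrule
$H_1$ and $H_2$ & $(\rho-1)/2$\\
a hub and $U_a$ & $\pm\theta$\\
a hub and $Y_{aa}$ & $\pm\theta-\rho\epsilon\beta_a/\sqrt2$\\
$U_a$ and $Y_{aa}$ & $-2$\\
one of $U_a,Y_{aa}$ and one of $U_b,Y_{bb}$, if $(A_\Gamma)_{ab}=1$ & $\pm1/\lambda$\\
an expander edge, or $Y_{ab}$ and $Y'_{ab}$ & $-1$, or $-2$ if both apply\\
$Y_{ab}$ and $Y_{ba}$ & $1+\rho\epsilon^2\beta_a\beta_b$\\
$Y'_{ab}$ and one of $Y_{ba},Y'_{ba}$ & $\pm1$\\
\bottomrule
\end{tabular}
\end{center}
All other entries vanish. By \eqref{eq:conditions} we have $\theta\ge12\kappa$ and $1\ge1/\lambda\ge12\kappa$. Also $\epsilon\tau=1/(s\sqrt m)\le\min\{\theta,1\}/s$. Hence every entry below the first row has magnitude at least $6\kappa$, and normalized strength at least $\kappa$. The first row is $0$ for $\rho_0$ and has normalized strength at least $\kappa$ for $\rho_1$. Finally, $U_a$ has degree $2r+3$, $Y_{aa}$ has degree $2r+6$, and the other variables of the blocks have degree at most $6$.
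\end{proof}

\subsection{Proof of Proposition~\ref{prop:hidden}}

The crossbar leaks information about $\beta$. We show that the posterior of $\beta$ nevertheless stays smooth enough to absorb a change in the noise.

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Observing a sample is equivalent to observing $(Z,H_-,Y,H_+)$. By \eqref{eq:square}, the pair $(Z,H_-)$ is independent of $(Y,H_+)$ and its law does not depend on $(\beta,\rho)$, so we discard it. The remaining data are
\[
\big(\mathbf Y,\ \mathbf y\beta+\rho^{-1/2}\xi\big).
\]
Here $\mathbf Y$ holds $n$ samples with energy $Q_{\beta,\rho}$, the $n\times m$ matrix $\mathbf y$ holds the corresponding samples of $y$, and $\xi\sim\N(0,I_n)$ is independent of $(\beta,\mathbf Y)$.

Let the $\beta_a$ be independent with density $\tau^{-1}\cos^2(\pi u/2\tau)$ on $[-\tau,\tau]$. This prior, familiar from the van Trees inequality \cite{GL}, has Fisher information $\pi^2/\tau^2$ per coordinate. We pass from $\rho_0$ to $\rho_1$ first in the noise and then in the law of $\mathbf Y$. The constants $C$ below do not depend on $C_1$.

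\paragraph{Changing the noise.}
Let $\psi(\beta,\mathbf Y)$ be the joint density of $(\beta,\mathbf Y)$ under $\rho_0$. For each $\mathbf Y$, the function $\sqrt\psi$, extended by zero, is Lipschitz in $\beta\in\R^m$. The derivative of $Q_{\beta,1}$ in $\beta_a$ is $R_F$ with $F=e_a\beta^\top+\beta e_a^\top$. By Lemma~\ref{lem:crossbar} and \eqref{eq:sandwich}, one sample of $Y$ carries Fisher information
\[
\tfrac12\big\|Q_{\beta,1}^{-1/2}R_FQ_{\beta,1}^{-1/2}\big\|_F^2\le C\epsilon^2s=C/s^2
\]
about $\beta_a$. Adding the prior and summing over $a$ gives
\begin{align}
\Ex|\nabla_\beta\log\psi|^2\le m\Big(\frac{\pi^2m}{s}+\frac{Cn}{s^2}\Big)\le\frac{Cm^2}{s}. \label{eq:fisher}
\end{align}

Given $\beta$, the rows of $\mathbf y$ are independent Gaussians with covariance at least $\frac23I$, again by Lemma~\ref{lem:crossbar} and \eqref{eq:sandwich}. So $\mathbf y\mathbf y^+=I_n$ almost surely. Since $n\le m/2$, the bound \eqref{eq:pinv} with $t=2$ shows that the event $\mathcal A=\{\|\mathbf y^+\|\le C/\sqrt m\}$ has probability at least $1-2^{-m/2}$. Define
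\[
\Delta=(\rho_1^{-1/2}-1)\,\mathbf y^+\xi\ \text{ on }\mathcal A,\qquad\Delta=0\ \text{ otherwise}.
\]
On $\mathcal A$ we have $\mathbf y\beta+\rho_1^{-1/2}\xi=\mathbf y(\beta+\Delta)+\xi$. Up to an error $2^{-m/2}$, it therefore suffices to compare the laws of $(\beta,\mathbf Y,\xi)$ and $(\beta+\Delta,\mathbf Y,\xi)$.

The shift $\Delta$ is a function of $(\mathbf Y,\xi)$ only. For fixed $(\mathbf Y,\xi)$, integrating along the segment from $\beta-\Delta$ to $\beta$ and applying Cauchy--Schwarz gives
\[
\int\Big(\sqrt{\psi(\beta-\Delta,\mathbf Y)}-\sqrt{\psi(\beta,\mathbf Y)}\Big)^2d\beta\le\frac14\int(\Delta^\top\nabla_\beta\log\psi)^2\,\psi\,d\beta .
\]
For every fixed vector $v$ and every $\mathbf Y$ we have $\Ex_\xi(\Delta^\top v)^2\le C\kappa^2|v|^2/m$. Now average over $\xi$, integrate over $\mathbf Y$ and use \eqref{eq:fisher}. The squared Hellinger distance between the two laws is then at most $C\kappa^2m/s$. So this step moves the law of the data by at most $2^{-m/2}+C\kappa\sqrt{m/s}$ in total variation.

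\paragraph{Changing the law of $\mathbf Y$.}
Fix $\beta$. After conjugation by $Q^{-1/2}$, the matrices $Q_{\beta,\rho_0}$ and $Q_{\beta,\rho_1}$ have spectra in $[\frac12,\frac32]$ and differ by at most $C\kappa\epsilon s$ in Frobenius norm. The Kullback--Leibler divergence between the two laws of $\mathbf Y$ is thus at most $Cn\kappa^2\epsilon^2s^2\le C\kappa^2m/s$. By Pinsker's inequality and averaging over $\beta$, this step costs at most $C\kappa\sqrt{m/s}$.

\medskip
By \eqref{eq:conditions}, $\kappa^2m/s\le1/C_1$. The total distance is at most $2^{-m/2}+C/\sqrt{C_1}\le1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}

The first term follows from Fano's inequality, as in \cite{WWR}. For the second we combine Step 1 with the second-moment method used for regression in \cite{VV,ITV}.

\begin{proof}[Proof of Theorem~\ref{thm:root}]
The $\binom p2$ models $I+\kappa(e_ie_j^\top+e_je_i^\top)$ have distinct graphs and condition number at most $2$. Each has divergence at most $C\kappa^2$ from $\N(0,I)$. Hence $n^*\ge c\log p/\kappa^2$. Since $p\ge k$, this proves the theorem when $\min\{k,K\}<108$.

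Otherwise, let $r$ be the largest odd integer with $\alpha=r+2\le\min\{k,K\}/36$. Let $\Gamma$ consist of $\lfloor1/(288\kappa^2)\rfloor$ cliques on $r+1$ vertices, and define $A,\chi,\theta$ as in Section~\ref{sec:step1} with $\lambda=1$. Then $m\asymp\min\{k,K\}/\kappa^2$. Split each clique into pairs. Call $z\in\{\pm1\}^m$ \emph{balanced} if it has opposite signs on each pair. Such a vector satisfies $Az=z$ and is orthogonal to $\one$ and $\chi$.

Put $t=5\kappa$. For $z$ zero or balanced, define a \emph{component} on $m+2$ nodes by
\[
(H_1,H_2)\sim\N(0,I_2),\qquad U\mid H\sim\N(MH,A^{-1}),\qquad M=\frac\theta\alpha[\,\one\ \ \chi\,]+\sqrt{\frac tm}\,[\,z\ \ z\,].
\]
Its precision matrix has blocks $A$, $-AM$ and $I+M^\top AM$. The last block is $2I$ for $z=0$ and $2I+t\one\one^\top$ for balanced $z$. The entries of $AM$ have magnitude at least $\theta/2\ge6\kappa$, and all diagonal entries of the precision matrix are at most $3$. So \eqref{eq:kappa} holds, and the hubs are adjacent exactly when $z\ne0$. The other nodes have degree $r+2\le k$. Since $\|M\|^2\le\|M^\top AM\|\le2$, the energy $|H|^2+(U-MH)^\top A(U-MH)$ has eigenvalues in $[1/6,6\alpha]$.

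Take $J=\lfloor k/2\rfloor\ge54$ independent components and pad with isolated nodes. Under the null hypothesis all components have $z=0$. Under the alternative, a uniformly random component has a uniformly random balanced $z$. All these models lie in $\M(p,k,\kappa,K)$.

The hub samples have the same law under both hypotheses, and we condition on them. Let $G_j$ be the sum of $(H_1+H_2)^2$ over the $n$ samples of component $j$. The likelihood ratio is $J^{-1}\sum_j\Lambda_j$, where the $\Lambda_j$ are independent with mean one under the null. For independent balanced $z$ and $z'$,
\[
\Ex\Lambda_j^2=\Ex_{z,z'}\exp\Big(\frac{tG_j}{m}z^\top z'\Big)=\cosh\Big(\frac{2tG_j}{m}\Big)^{m/2}\le\exp\Big(\frac{t^2G_j^2}{m}\Big).
\]
Replace $\Lambda_j$ by $1$ whenever $G_j>20n$. Since $\Ex G_j=2n$, this moves the alternative by at most $1/10$ in total variation. The $\chi^2$ divergence is then at most $J^{-1}\exp(400t^2n^2/m)$, which is at most $J^{-1/2}$ when $n\le t^{-1}\sqrt{m\log J/800}$. For such $n$ the two hypotheses are within distance $\frac1{10}+\frac12J^{-1/4}<\frac12$, so every estimator has worst-case error above $1/4$. The threshold on $n$ is of order $\sqrt{\min\{k,K\}\log k}/\kappa^2$.
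\end{proof}

\subsection{Proof of Theorems~\ref{thm:mince} and~\ref{thm:main}}

We need a bound on the degrees of the hubs and guarantees for Phases 1 and 3.

\begin{lemma}[Degree of a hub]\label{lem:degree}
Rescale a model in $\M(p,k,\kappa,K)$ so that $\Theta$ has unit diagonal. Then its eigenvalues lie in $[1/K,\min\{k+1,K\}]$, and every degree is at most $\min\{k+1,K\}/\kappa^2$.
\end{lemma}

\begin{proposition}[Small neighborhoods]\label{prop:small}
Suppose that \eqref{eq:kappa} holds and $n\ge C(L/\kappa^2+kL/\kappa)$. With probability at least $1-\delta/2$, we have $\hat B_i=B_i$ for every $i$ with $|B_i|\le3k$.
\end{proposition}

For well-conditioned models of maximum degree $k$, this sample size is that of \cite{RSZZ}.

\begin{proposition}[Entries between hubs]\label{prop:hubs}
Fix a partition $(\HH,\UU)$ with $|\HH|\le k$, and a graph $\G^+$ in which $\HH$ is a clique. Suppose that nodes of $\UU$ have degree at most $3k$, and that nodes of $\HH$ have at most $d$ neighbors in $\UU$. Let $\ell\ge2$ and $n\ge C(k+\ell)$. Then $\hat\Theta_{gh}$ exists for all $g,h\in\HH$. For every $\Theta$ supported on $\G^+$ with condition number at most $K$,
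\begin{align}
\frac{\|\hat\Theta_{gh}-\Theta_{gh}\|_\ell}{\sqrt{\Theta_{gg}\Theta_{hh}}}\le C\sqrt{\frac\ell n}\left(1+\sqrt{\frac dn}\right)\left(1+\sqrt{\frac{Kk\ell(k+\ell)}{n}}\right). \label{eq:hubs}
\end{align}
If $n\ge C(d+k+\ell)$, the left side is at most $C\sqrt{\ell/n}$ at any condition number.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mince}]
Condition on the first half of the data and assume the event of Proposition~\ref{prop:small}. A node that is not a hub is listed by at most $k$ non-hubs and at most $k$ hubs. So $\HH$ contains only hubs, and $|\HH|\le k$. A node of degree above $3k$ is listed by more than $2k$ non-hubs, and so lies in $\HH$. Hence all nodes of $\UU$ have degree at most $3k$, and all edges that meet $\UU$ are correct.

Apply Proposition~\ref{prop:hubs} with $d=\min\{k+1,K\}/\kappa^2$, as Lemma~\ref{lem:degree} allows, and note that $2\le\ell\le3L$. If the minimum in \eqref{eq:upper} is its first term, use the last statement of the proposition. Otherwise the last factor of \eqref{eq:hubs} is at most $2$, and the bound is $C(\sqrt{\ell/n}+\sqrt{d\ell}/n)$. In both cases the left side of \eqref{eq:hubs} is at most $\kappa/(4e)$.

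By Markov's inequality, with probability at least $1-k^2e^{-\ell}=1-\delta/2$,
\[
|\hat\Theta_{gh}-\Theta_{gh}|\le\frac\kappa4\sqrt{\Theta_{gg}\Theta_{hh}}\qquad\text{for all }g,h\in\HH .
\]
The ratio $|\hat\Theta_{gh}|/(\hat\Theta_{gg}\hat\Theta_{hh})^{1/2}$ is then at most $\kappa/3$ for a non-edge and at least $3\kappa/5$ for an edge. So \eqref{eq:hubtest} decides every pair correctly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/4$ in Theorem~\ref{thm:mince}, so that $L\asymp\log p$ and $\ell\asymp\log k$. Since $\kappa\le1/k$, we have $kL/\kappa\le L/\kappa^2$. If $K\le1/(k\kappa)^2$, then $Kk\ell(k+\ell)\le C\log k/\kappa^2$. This gives both upper bounds. The lower bounds are Theorems~\ref{thm:crossbar} and~\ref{thm:root}. For $k<6$ the latter suffices.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}

\begin{proof}
Fix $i$ with $|B_i|\le3k$. Write $X_i=Xb+\sigma\xi$, where $b_j=-\Theta_{ij}/\Theta_{ii}$, $\sigma^2=1/\Theta_{ii}$, and $\xi\sim\N(0,I_n)$ is independent of $X$. For $j\ne i$, write $X_j=M_j+\sigma_jz_j$, where $M_j$ is the conditional mean of $X_j$ given the columns other than $i$ and $j$. The vector $z_j\sim\N(0,I_n)$ is independent of those columns, and $\sigma_j^2\ge1/\Theta_{jj}$.

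Gaussian and $\chi^2$ tail bounds, with a union bound over $i$, $j$ and at most $p^{6k}$ sets of columns, show that the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item[(a)] $|\xi|^2$ and $|z_j|^2$ lie in $[n/2,2n]$, and $|w_j^\top\xi|\le C\sqrt L\,|w_j|$;
\item[(b)] the projection of $\xi$ on the span of any $6k$ or fewer columns of $X$ has length at most $\eta|\xi|/2$;
\item[(c)] the projection of $z_j$ on the span of $M_j$ and any $6k$ or fewer columns other than $i,j$ has length at most $\eta|z_j|/2$.
\end{itemize}
In (a) we used that $w_j$ depends only on $X$. The assumption on $n$ gives $\eta\le1/2$.

We first bound $f_j$. Take $w=z_j/(\sigma_j|z_j|^2)$. If $u$ has at most $6k$ nonzero entries, then $Xu=v+u_j\sigma_jz_j$ with $v$ in one of the spans in (c). Therefore
\[
|w^\top Xu-u_j|=|w^\top v|\le\tfrac\eta2|w||v|,\qquad|Xu|\ge|v|\sqrt{1-\eta^2/4}\ge|v|/2 .
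\]
It follows that $f_j\le F_j(w)=|w|\le\sqrt{2\Theta_{jj}/n}$. Put $\omega_j=\kappa\sigma\sqrt n\,f_j$. By \eqref{eq:kappa}, every $j\in B_i$ has $|b_j|\ge\kappa\sigma\sqrt{\Theta_{jj}}\ge\omega_j/\sqrt2$.

Now let $u=b-\hat b$, so that $\hat e=\sigma\xi+Xu$. Optimality of $\hat b$ gives $|\hat e|\le\sigma|\xi|$, and then (b) gives $|Xu|\le\eta\sigma|\xi|$. In particular $|\hat e|\ge\sigma|\xi|/2$, so the threshold in \eqref{eq:Bhat} lies in $[\omega_j/12,\ \omega_j/2]$. Finally,
\[
|\hat b_j+w_j^\top\hat e-b_j|\le\sigma|w_j^\top\xi|+|w_j^\top Xu-u_j|\le\sigma f_j\big(C\sqrt L+\eta^2\sqrt{2n}\big)\le\omega_j/20
\]
by the assumption on $n$. Since $\frac1{20}<\frac1{12}$ and $\frac1{\sqrt2}-\frac1{20}>\frac12$, we get $\hat B_i=B_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hubs}}

We compare $\hat\Theta_{gh}$ with an unbiased estimator that is tuned to the true $\Theta$. It is built from estimates of single rows. For a node $j$ and a set $B\not\ni j$, let $\phi$ be row $j$ of the inverse of $\Sigma_{B\cup j,B\cup j}$, padded with zeros. Regress $X_j$ on the columns $X_B$, with coefficients $\hat b$ and residual sum of squares $\mathrm{RSS}$, and put
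\[
\hat\phi=\frac{n-|B|-2}{\mathrm{RSS}}\,(e_j-\hat b).
\]
When $B\supseteq B_j$, the vector $\phi$ is row $j$ of $\Theta$.

\begin{lemma}[One row]\label{lem:row}
Let $\ell\ge2$ and $n\ge C(|B|+\ell)$. Then $\Ex[\hat\phi\mid X_B]=\phi$. If $\Theta$ has unit diagonal, then
\[
\|\hat\phi_l-\phi_l\|_\ell\le C\sqrt{\ell/n}\ \text{ for every }l,\qquad\|\Sigma^{1/2}(\hat\phi-\phi)\|_\ell\le C\sqrt{(|B|+\ell)/n}.
\]
\end{lemma}

Write $D=\Theta_{\UU\UU}$. For $j\in\UU$, form $\hat\phi$ from the neighborhood of $j$ in $\G^+$, and let its restriction to $\UU$ be column $j$ of a matrix $\hat D$. This matrix need not be symmetric. It is unbiased for $D$ under every model supported on $\G^+$.

\begin{lemma}[Combinations of rows]\label{lem:rows}
In the setting of Proposition~\ref{prop:hubs}, if $\Theta$ has unit diagonal, then for every $u\in\R^\UU$,
\[
\|D^{-1/2}(\hat D-D)u\|_\ell\le C\sqrt{k\ell(k+\ell)/n}\;|u| .
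\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
Suppose that an estimator $V$ is unbiased for $\Theta'_{gh}$ under every $\Theta'$ supported on $\G^+$. By sufficiency and completeness, $\hat\Theta_{gh}$ exists and equals $\Ex[V\mid T]$. Jensen's inequality then gives $\|\hat\Theta_{gh}-\Theta_{gh}\|_\ell\le\|V-\Theta_{gh}\|_\ell$ under $\Theta$. This holds for every such $V$, so \emph{we may choose $V$ depending on $\Theta$}. In particular, we may rescale so that $\Theta$ has unit diagonal. The original diagonal entries are at most $\lambda_{\max}$, so after rescaling $\Theta\succeq I/K$.

For the last statement of the proposition, take $V=\hat\phi_h$ with $j=g$ and with $B$ the neighborhood of $g$ in $\G^+$, and apply Lemma~\ref{lem:row}. We now prove \eqref{eq:hubs}.

\paragraph{Construction.}
Given $x_\HH$, the vector $x_\UU$ is Gaussian with covariance $D^{-1}$ and mean $Mx_\HH$, where $M=-D^{-1}\Theta_{\UU\HH}$. Let $\mu$ and $\nu$ be columns $g$ and $h$ of $M$. The Schur complement identity $\Theta_{\HH\HH}=\Sigma_{\HH\HH}^{-1}+M^\top DM$ gives
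\[
\Theta_{gh}=(\Sigma_{\HH\HH}^{-1})_{gh}+\nu^\top D\mu,\qquad|D^{1/2}\mu|\le1,\qquad|D^{1/2}\nu|\le1 .
\]
Lemma~\ref{lem:row} with $j=g$ and $B=\HH\setminus\{g\}$ estimates $(\Sigma_{\HH\HH}^{-1})_{gh}$ without bias and with error $C\sqrt{\ell/n}$. It remains to estimate $\nu^\top D\mu$.

Let $N$ be the set of neighbors of $h$ in $\UU$. Let $\Pi$ be the orthogonal projector onto the span of $\{D^{-1/2}e_j:j\in N\}$, which has rank at most $d$. Put $P=D^{-1/2}\Pi D^{1/2}$. Then $Pu$ agrees with $u$ on $N$, for every $u$.

Split the samples into three batches of size $n_0=\lfloor n/3\rfloor$. In the first, regress $x_\UU$ on $x_\HH$ to obtain $\hat\mu$. In the second, do the same to obtain $\hat\nu$ and the unbiased residual covariance $S$, which has $n_0-|\HH|$ degrees of freedom. From the third, compute $\hat D$. Define
\[
\tilde\mu=\mu+P(\hat\mu-\mu),\qquad\zeta=\hat\nu-SD\nu,\qquad V_0=\nu^\top D\tilde\mu+\zeta^\top\hat D\tilde\mu .
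\]
Here $D$, $\mu$, $\nu$ and $P$ are constants computed from $\Theta$.

\paragraph{Unbiasedness.}
Let the data come from any $\Theta'$ supported on $\G^+$, with corresponding $D',\mu',\nu'$. Then $\bar\mu=\Ex\tilde\mu$ agrees with $\mu'$ on $N$. Also $\Ex\zeta=\nu'-D'^{-1}D\nu$ and $\Ex\hat D=D'$. By independence of the batches,
\[
\Ex V_0=\nu^\top D\bar\mu+(\nu'-D'^{-1}D\nu)^\top D'\bar\mu=\nu'^\top D'\bar\mu=\nu'^\top D'\mu' .
\]
The last equality holds because $D'\nu'=-\Theta'_{\UU h}$ is supported on $N$.

\paragraph{Error under $\Theta$.}
We have $D^{1/2}(\hat\mu-\mu)=\varsigma z$, where $\varsigma^2=((X_\HH^\top X_\HH)^{-1})_{gg}$ and $z$ is an independent standard Gaussian vector. Since $(\Sigma_{\HH\HH}^{-1})_{gg}\le1$, the bound \eqref{eq:pinv} gives $\|\varsigma\|_\ell\le C/\sqrt n$. As $D^{1/2}(\tilde\mu-\mu)=\varsigma\Pi z$, we obtain
\begin{align}
\|\nu^\top D(\tilde\mu-\mu)\|_\ell\le C\sqrt{\ell/n},\qquad\|D^{1/2}\tilde\mu\|_\ell\le C\big(1+\sqrt{d/n}\big). \label{eq:batch1}
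\end{align}
Next,
\[
D^{1/2}\zeta=D^{1/2}(\hat\nu-\nu)-(D^{1/2}SD^{1/2}-I)\,D^{1/2}\nu .
\]
The first term has the form just described. The inner product of the second with a fixed vector is distributed as an average of $n_0-|\HH|$ independent centered products of two Gaussians. Bernstein's inequality and Lemma~\ref{lem:rows} therefore give, for fixed $v$ and $u$,
\begin{align}
\|\zeta^\top v\|_\ell\le C\sqrt{\frac\ell n}\,|D^{-1/2}v|,\qquad\|D^{-1/2}\hat Du\|_\ell\le\Big(1+C\sqrt{\frac{Kk\ell(k+\ell)}{n}}\Big)|D^{1/2}u| . \label{eq:batch23}
\end{align}
The second bound uses $|u|\le\sqrt K\,|D^{1/2}u|$, and this is the only place where $K$ enters.

Finally, $V_0-\nu^\top D\mu=\nu^\top D(\tilde\mu-\mu)+\zeta^\top\hat D\tilde\mu$. In the last term, integrate over the second, third and first batches in turn, using \eqref{eq:batch23} and \eqref{eq:batch1}. This gives \eqref{eq:hubs}.
\end{proof}

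\section{Conclusions}\label{sec:conclusions}

We have determined the optimal sample complexity of learning GGMs with a few hubs, on both sides of a transition in the condition number. Above the transition, an edge between two hubs costs a number of samples proportional to their degree. Below it, the cost grows only with the square root of the degree. The guarantee of \cite{MVL} remains valid in terms of the true maximum degree, but the conclusion that conditioning is irrelevant does not extend to these classes.

The small eigenvalues are responsible for the difference. Adding the identity to a precision matrix of Theorem~\ref{thm:crossbar} keeps its graph and changes its edge strengths by at most a constant factor, while the condition number falls to $O(k)$. By Proposition~\ref{prop:hubs}, the hidden edge can then be decided from $O(\sqrt k/\kappa^2+k^3)$ samples.

Three questions remain open. We have not found the optimal rate in the window $1/(k^2\kappa^2)<K<Ck^5/\kappa^2$. The crossbar uses about $k^2/\kappa^4$ nodes, and we do not know whether a smaller model can be as hard. Finally, \mince\ was designed only to settle the statistical question, and we give no bound on its running time.

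\appendix
\section{Proof of technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:crossbar}]
Let $\bar Y_a$ be the average of block $a$, and let $W$ be the vector of deviations from the block averages, so that $Y_{ab}=\bar Y_a+W_{ab}$. The spectral gap gives $Q(Y)\ge c|W|^2+|y|^2$. Since $\epsilon\bar Y_a=y_a-\epsilon W_{aa}$,
\begin{align}
Q(Y)\ge c\big(|\epsilon\bar Y|^2+|W|^2\big). \label{eq:gap}
\end{align}
The first claim follows from $|Y|^2=2m|\bar Y|^2+|W|^2$. The marginal energy of $y$ is the minimum of $Q$ given $y$. This minimum is $|y|^2$, attained when every block is constant.

For the last claim, expand
\[
Y_{ab}Y_{ba}-Y_{aa}Y_{bb}=\bar Y_aW_{ba}+\bar Y_bW_{ab}-\bar Y_aW_{bb}-\bar Y_bW_{aa}+W_{ab}W_{ba}-W_{aa}W_{bb}.
\]
The large term $\bar Y_a\bar Y_b$ has cancelled. Thus $R_F$ is a sum of six quadratic forms in the coordinates $(\epsilon\bar Y,W)$. In each of them, the pair $(a,b)$ contributes a coefficient of magnitude at most $\epsilon|F_{ab}|$, and a monomial arises from at most two pairs. So $R_F$ is represented in these coordinates by a symmetric matrix of Frobenius norm at most $C\epsilon\|F\|_F$. By \eqref{eq:gap}, the linear map $Q^{1/2}Y\mapsto(\epsilon\bar Y,W)$ has norm at most $C$, which proves the claim.
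\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Before rescaling, the diagonal entries lie between the extreme eigenvalues. After rescaling, the eigenvalues therefore lie in $[1/K,K]$.

The graph has a proper coloring with $k+1$ colors: give the hubs distinct colors and color the other nodes greedily. Split a vector $x$ into its restrictions $x_I$ to the color classes. Since $x_I^\top\Theta x_I=|x_I|^2$,
\[
|\Theta^{1/2}x|\le\sum_I|x_I|\le\sqrt{k+1}\,|x| .
\]
So $\lambda_{\max}(\Theta)\le k+1$. Finally $\kappa^2|B_i|\le(\Theta^2)_{ii}\le\lambda_{\max}(\Theta)\,\Theta_{ii}=\lambda_{\max}(\Theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Write $X_j=X_Bb+\sigma\xi$ with $\xi\sim\N(0,I_n)$ independent of $X_B$, so that $\phi=\sigma^{-2}(e_j-b)$. Let $n'=n-|B|$ and $\omega=(n'-2)\sigma^2/\mathrm{RSS}$. The variable $\mathrm{RSS}/\sigma^2$ is $\chi^2$ with $n'$ degrees of freedom and is independent of $(X_B,\hat b)$. Hence $\Ex\omega=1$. Cauchy--Schwarz, with \eqref{eq:pinv} for $q=1$, gives $\|\omega-1\|_\ell\le C\sqrt{\ell/n}$. With the standard Gaussian matrix $W=X_B\Sigma_{BB}^{-1/2}$,
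\[
\hat\phi-\phi=(\omega-1)\,\phi-\omega\sigma^{-1}\,\Sigma_{BB}^{-1/2}W^+\xi .
\]
This has mean zero given $X_B$.

Suppose that $\Theta$ has unit diagonal. Conditioning reduces variance, so the diagonal entries of the inverse of any principal submatrix of $\Sigma$ are at most $1$. Therefore $|\Sigma^{1/2}\phi|=\sigma^{-1}\le1$, $|\phi_l|\le1$, and the rows of $\Sigma_{BB}^{-1/2}$ have norm at most $1$. Given $W$, the vector $W^+\xi$ is Gaussian in dimension $|B|$ with covariance at most $\|W^+\|^2I$. Both bounds now follow from \eqref{eq:pinv} and the usual Gaussian moment bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Let $V_j=D^{-1/2}(\hat D-D)e_j$. For any fixed $v\in\R^p$,
\[
v_\UU^\top D^{-1}v_\UU=\mathrm{Var}(v^\top x\mid x_\HH)\le v^\top\Sigma v .
\]
So Lemma~\ref{lem:row} gives $\|V_j\|_\ell\le C\sqrt{(k+\ell)/n}$.

Partition $\UU$ into at most $3k+1$ independent sets of $\G^+$. Fix one of them, $I$, and condition on all data columns outside $I$. By the Markov property, the columns in $I$ are then independent. Each $V_j$ with $j\in I$ depends on no column in $I$ other than its own, and has conditional mean zero by Lemma~\ref{lem:row}. Apply symmetrization and the Khintchine--Kahane inequality conditionally, and then the triangle inequality in $L^{\ell/2}$. This yields
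\[
\Big\|\sum_{j\in I}u_jV_j\Big\|_\ell\le C\sqrt\ell\,\Big(\sum_{j\in I}u_j^2\|V_j\|_\ell^2\Big)^{1/2}\le C\sqrt{\frac{\ell(k+\ell)}{n}}\;|u_I| .
\]
Summing over $I$ and using $\sum_I|u_I|\le\sqrt{3k+1}\,|u|$ completes the proof.
\end{proof}

\end{document}
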